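# Counting the m-saturated vines of a strongly chordal graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kurowicka showed that a graph corresponds to an m-saturated vine exactly when it is strongly chordal, and left open how many such vines there are. We prove a quantitative form of their theorem. A strongly chordal graph with clique number $\omega\ge4$ has at least $2^{\omega-1}$ m-saturated vines, and this bound is attained for every such $\omega$. All the vines can be listed with polynomial delay. Their number is given by a closed formula for a class of graphs that includes the graphs of all truncated vines. For general strongly chordal graphs, and already for split ones, computing the number is #P-complete. For every fixed $\varepsilon>0$ it is NP-hard to approximate it within a factor $2^{n^{2-\varepsilon}}$, where $n$ is the number of vertices. The exponent 2 is optimal.

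**Keywords:** Regular vine; m-saturated vine; Strongly chordal graph; Counting complexity

## 1. Introduction

A regular vine decomposes a joint density into marginal densities and bivariate conditional copulas (Bedford and Cooke, 2002). There are $\frac{n!}{2}2^{\binom{n-2}{2}}$ regular vines on $n\ge2$ variables (Morales-Nápoles, 2011), so the structure is usually selected by a heuristic. Conditional independence reduces the choice. One may discard all nodes above a fixed level, which gives a truncated vine (Brechmann et al., 2012). More generally, one may keep any set of nodes that is closed under taking descendants. This gives an m-saturated vine, or m-vine (Kurowicka and Cooke, 2006).

The graphs that arise from truncated vines were studied by Hobæk Haff et al. (2016) and by Kovács and Szántai (2016). Zhu and Kurowicka (2022, Theorem 3.2) settled the general existence problem. If $N(G)$ denotes the number of m-vines whose maximal nodes are the maximal cliques of $G$, their theorem says that $N(G)\ge1$ if and only if $G$ is strongly chordal. They propose to fit all these structures when there are few enough, and point out that their number is unknown.

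The same objects occur in the theory of hyperplane arrangements. Tran and Tsujie (2023) proved that a graph has an MAT-labeling if and only if it is strongly chordal. Tran et al. (2024) identified MAT-labeled graphs with m-vines. They asked how many non-isomorphic MAT-labelings a strongly chordal graph has, and gave the answer for complete graphs. Further descriptions of the complete case appear in Tran et al. (2026). The underlying combinatorics goes back to the work of Anstee (1983) and Lehel (1985) on totally balanced hypergraphs.

In this paper we study $N(G)$ for arbitrary strongly chordal graphs. We replace the bound $N(G)\ge1$ by the best possible bound in terms of the clique number, and we compute $N(G)$ in closed form under a condition on the intersections of maximal cliques. We then show that, unless P = NP, no formula that can be evaluated in polynomial time covers all strongly chordal graphs, even approximately. Although $\log_2N(G)$ always lies between $0$ and $n^2$, it is NP-hard to locate it within $n^{2-\varepsilon}$.

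Section 2 collects the facts on graphs and vines that we need. Section 3 states the three theorems and proves the first two. The construction behind the third is given in Section 4. Applications follow in Section 5, and conclusions in Section 6.

## 2. Background

We write $A+v$ for $A\cup\{v\}$ and $A-v$ for $A\setminus\{v\}$. A **chain** is a family of sets that is totally ordered by inclusion.

### 2.1. Graphs

Let $\mathcal K(G)$ be the family of maximal cliques of a graph $G$. The **clique number** $\omega$ is the size of a largest one. A **clique tree** is a tree on $\mathcal K(G)$ in which $K\cap K'$ is contained in every clique on the path from $K$ to $K'$. The intersections of adjacent cliques are its **separators**, which may be empty. A graph has a clique tree if and only if it is chordal (Gavril, 1974). A graph is **split** if its vertices can be partitioned into a clique and an independent set.

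**Definition 2.1** *(Totally balanced family).* A special cycle of a family of sets consists of distinct elements $v_1,\dots,v_k$, $k\ge3$, and members $X_1,\dots,X_k$ with $X_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}$, with indices modulo $k$. A family without special cycles is totally balanced.

We use two classical results.

- A graph $G$ is strongly chordal if and only if $\mathcal K(G)$ is totally balanced (Farber, 1983).
- A totally balanced family on a nonempty finite set has a **nest point**, that is, an element such that the members containing it form a chain (Brouwer and Kolen, 1980).

A nest point is never one of the elements $v_i$ of a special cycle. Total balancedness can therefore be tested in polynomial time by deleting nest points one after another.

### 2.2. Vines

#### 2.2.1. Complete vines

A regular vine on a set $A$ of $n$ elements is a sequence of trees $T_1,\dots,T_n$, where $T_1$ is a tree on $A$ and $T_{k+1}$ is a spanning tree of the line graph of $T_k$. We identify each node with its constraint set, and the vine with the family $V$ of these sets. We also count $\emptyset$ as a node. For $|A|\le1$ the vine consists of all subsets of $A$.

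Put $V|X=\{Y\in V:Y\subseteq X\}$. The **children** of a node $X$ are the nodes of $V|X$ of size $|X|-1$. An element $a$ is **extreme** in $V$ if $A-a\in V$. The following standard facts are stated in this language in Tran et al. (2026, Definition 1.4, Proposition 2.7, Lemmas 2.9 and 2.10).

**Lemma 2.1.** *A regular vine $V$ on $A$ has $|A|-k+1$ nodes of size $k$, for $1\le k\le|A|$. If $|A|\ge2$, it has exactly two extreme elements $a,b$. Every node other than $A$ lies in $A-a$ or in $A-b$, and the restrictions of $V$ to $A-a$, $A-b$ and $A-a-b$ are regular vines on these sets.*

*Conversely, let $V'$ and $V''$ be regular vines on $A-a$ and $A-b$, $a\neq b$, such that $V'\cap V''$ is a regular vine on $A-a-b$. Then $V'\cup V''\cup\{A\}$ is a regular vine on $A$.*

In particular, two regular vines on the same set are equal if one contains the other.

A **saturated chain** from a node $P$ to a node $X$ is a chain of nodes that starts at $P$, ends at $X$, and grows by one element at each step. We write $c_V(P,X)$ for the number of such chains. A saturated chain from $\emptyset$ to $A$ is called **full**. Full chains correspond to the sampling orders of Cooke et al. (2015). The next lemma is also standard, and a short proof is given in Appendix A.

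**Lemma 2.2.** *Let $V$ be a regular vine.*

1. *For each node $X$, the family $V|X$ is a regular vine on $X$, and $c_V(\emptyset,X)=2^{|X|-1}$ if $X\ne\emptyset$. Every chain of nodes extends to a full chain.*
2. *If $a$ is extreme, then the nodes containing $a$ form a chain, and $X-a\in V$ for all $X\in V$.*
3. *$V$ is closed under intersection and is totally balanced.*

#### 2.2.2. Incomplete vines

**Definition 2.2** *(m-Vine for a graph).* An m-vine for $G$ is a family $\bigcup_{K\in\mathcal K(G)}V|K$, where $V$ is a regular vine on the vertex set of $G$ that contains $\mathcal K(G)$. The number of distinct such families is $N(G)$. The nodes of size two of an m-vine are the edges of its **first forest**.

Thus $N(G)\ge1$ means that $G$ has a regular clique tree in the sense of Zhu and Kurowicka (2022). Since $N(G)$ is at most the number of regular vines, we always have $N(G)\le2^{n^2}$.

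## 3. The m-vines of a strongly chordal graph

We first state the results. We then describe all mergers of two vines, and use this description to construct and count m-vines.

### 3.1. Clique intersections and the number of m-vines

**Definition 3.1** *(Covers and parts).* Let $\mathcal L(G)$ consist of the intersections of one or more maximal cliques that have at least two elements. Let $Y\in\mathcal L(G)$.

- The **covers** of $Y$ are the maximal members of $\mathcal L(G)$ properly contained in $Y$.
- The **parts** of $Y$ are the connected components of the graph on $Y$ in which two elements are adjacent when some cover contains both.

If $Y$ has $d=d(Y)$ parts, of sizes $n_1,\dots,n_d$, put
$$f(Y)=|Y|^{d-2}\,n_1\cdots n_d,\qquad F(G)=\prod_{Y\in\mathcal L(G)}f(Y).$$

As an example, take the maximal cliques $1234$, $126$, $135$ and $137$ from Fig. 6 of Zhu and Kurowicka (2022). The other members of $\mathcal L(G)$ are $12$ and $13$. The set $1234$ has parts $123$ and $4$, so $f(1234)=3$. Each of the other three maximal cliques contributes a factor 2, and $F(G)=24$.

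Our first theorem contains the existence theorem and sharpens it.

**Theorem 3.1.** *If $G$ is not strongly chordal, then $N(G)=0$. For strongly chordal graphs the following hold.*

1. *Exactly $F(G)$ forests occur as first forests of m-vines for $G$. Hence $N(G)\ge F(G)\ge1$.*
2. *If $G$ is 2-connected, with $n$ vertices and $r\ge2$ maximal cliques, then $F(G)\ge2^{n-r}$.*
3. *The minimum of $N(G)$ over all strongly chordal graphs with clique number $\omega$ is $1$ for $\omega\le2$, is $3$ for $\omega=3$, and is $2^{\omega-1}$ for $\omega\ge4$.*

The second theorem gives the exact number under a condition on the covers. For $1\le p\le a$ put
$$h(a,p)=(a-p+1)!\;2^{(a-p)(a+p-5)/2}.$$

**Theorem 3.2.** *Let $G$ be strongly chordal. Suppose that every $Y\in\mathcal L(G)$ has either at most one cover, or exactly two covers, both of size $|Y|-1$. Then*
$$N(G)=\prod_Y h\big(|Y|,p(Y)\big).$$
*The product runs over the $Y\in\mathcal L(G)$ with at most one cover, and $p(Y)$ is the size of that cover, or $1$ if there is none.*

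*The assumption holds whenever the strongly chordal graph $G$ has a clique tree with all cliques of size $k$ and all separators of size $k-1$.*

The last case includes the graphs of all truncated vines, because $T_k$ is such a clique tree (see Kovács and Szántai, 2016). For complete graphs the formula reduces to that of Morales-Nápoles.

The third theorem concerns the general case.

**Theorem 3.3.** *The following hold even when the input $G$ is restricted to strongly chordal split graphs. Let $n$ be its number of vertices.*

1. *Computing $N(G)$ is #P-complete under polynomial-time Turing reductions.*
2. *For every fixed $\varepsilon>0$, it is NP-hard to approximate $N(G)$ within a factor $2^{n^{2-\varepsilon}}$.*
3. *Unless NP = RP, no randomized polynomial-time algorithm produces, for every such $G$, an m-vine whose distribution is within total variation distance $1/2$ of the uniform distribution.*

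For $\varepsilon=0$ the constant answer 1 is a valid approximation, so the exponent in part 2 is optimal. Theorems 3.1, 3.2 and 3.3 are proved in Sections 3.4, 3.5 and 4, respectively.

### 3.2. Merging vines

Regular vines $V$ on $A$ and $W$ on $B$ are **compatible** if $P=A\cap B$ is a node of both and $V|P=W|P$. A **merger** is a regular vine on $A\cup B$ that contains $V\cup W$.

Cooke et al. (2015) counted the mergers when $P=\emptyset$. For overlapping vines, Zhu and Kurowicka (2022, Theorem A.1) determined which pairs of sampling orders produce a merger. We also need to know that every merger arises from this construction, and when two of them coincide.

**Lemma 3.4.** *Let $V$ and $W$ be compatible, with $A\not\subseteq B$ and $B\not\subseteq A$. For saturated chains $\alpha$ from $P$ to $A$ in $V$ and $\beta$ from $P$ to $B$ in $W$, put*
$$U(\alpha,\beta)=V\cup W\cup\{C\cup D:C\in\alpha,\ D\in\beta\}.$$
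*The members of this family that contain $B$ are the sets $C\cup B$, $C\in\alpha$. Those that contain $A$ are the sets $A\cup D$, $D\in\beta$. The map $(\alpha,\beta)\mapsto U(\alpha,\beta)$ is a bijection onto the set of mergers, so there are $c_V(P,A)\,c_W(P,B)$ mergers.*

**Proof.** The description of the members containing $A$ or $B$ is immediate, and it shows that the map is injective.

Write $\alpha=(C_0,\dots,C_s)$ and $\beta=(D_0,\dots,D_t)$, and put
$$U_{ij}=V|C_i\ \cup\ W|D_j\ \cup\ \{C_k\cup D_l:k\le i,\ l\le j\}.$$
We show by induction that $U_{ij}$ is a regular vine on $C_i\cup D_j$. This is clear if $i=0$ or $j=0$. Otherwise
$$U_{ij}=U_{i-1,j}\cup U_{i,j-1}\cup\{C_i\cup D_j\}.$$
The intersection of the first two families contains $U_{i-1,j-1}$ and is contained in $U_{i-1,j}|(C_{i-1}\cup D_{j-1})$. These two bounds are regular vines on the same set, so they coincide, and Lemma 2.1 applies. Thus $U(\alpha,\beta)=U_{st}$ is a merger.

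Now let $U$ be any merger, so that $U|A=V$ and $U|B=W$. Take a saturated chain in $U$ from $B$ to $A\cup B$. Intersecting its members with $A$ gives a saturated chain $\alpha$ from $P$ to $A$ in $V$, with $C\cup B\in U$ for all $C\in\alpha$. In the same way we obtain $\beta$, with $A\cup D\in U$ for all $D\in\beta$. Then $C\cup D=(C\cup B)\cap(A\cup D)$ belongs to $U$. Hence $U\supseteq U(\alpha,\beta)$, and equality follows. □

We shall often use the case $B=\{v\}$ with $v\notin A$. The regular vines on $A+v$ that contain $V$ are exactly
$$V\cup\{C+v:C\in\alpha\},\qquad\alpha\text{ a full chain of }V.\tag{1}$$
We call $\alpha$ the **chain of $v$**. The new element $v$ is extreme in (1).

Repeated merging gives the following form of the gluing construction of Tran and Tsujie (2023) and Tran et al. (2024).

**Lemma 3.5.** *Fix a clique tree of a chordal graph $G$. Restriction to the maximal cliques is a bijection from the m-vines for $G$ to the tuples $(V_K)_{K\in\mathcal K(G)}$, with $V_K$ a regular vine on $K$, in which the vines on adjacent cliques are compatible.*

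**Proof.** By Lemma 2.2 an m-vine gives such a tuple, and it is the union of that tuple.

Conversely, let a tuple be given. Order the cliques $K_1,\dots,K_r$ so that each $K_i$, $i>1$, is adjacent to an earlier clique $K_j$. Then $K_i\cap(K_1\cup\dots\cup K_{i-1})=K_i\cap K_j$. A regular vine on $K_1\cup\dots\cup K_{i-1}$ that contains the earlier vines is therefore compatible with $V_{K_i}$, and the two can be merged. In the end we obtain a regular vine $V$ with $V|K=V_K$ for every $K$. □

### 3.3. Construction of all m-vines

The next proposition is essentially due to Anstee (1983) and Lehel (1985).

**Proposition 3.6.** *A family $H$ of subsets of $A$ is contained in a regular vine on $A$ if and only if it is totally balanced.*

**Proof.** Necessity: this is Lemma 2.2(3).

Sufficiency: we use induction on $|A|$, the case $|A|\le1$ being trivial. Let $v$ be a nest point. The family $\{X-v:X\in H\}$ is totally balanced, so it lies in a regular vine on $A-v$. The sets $X-v$ with $v\in X\in H$ form a chain in that vine. Extend them to a full chain and apply (1). □

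Together with Farber's theorem, this shows that $N(G)\ge1$ exactly when $G$ is strongly chordal. It also gives a search without dead ends.

**Algorithm 1** Listing the m-vines for a strongly chordal graph.

```
Input:  the maximal cliques K(G)
Output: every m-vine for G, once

procedure LIST(H)
   if every Y in H with |Y| ≥ 2 has two subsets of size |Y|−1 in H then
      output H together with the empty set
   else
      choose a set Y in H for which this fails
      for each pair {a,b} of distinct elements of Y do
         H' = H ∪ {Y−a, Y−b}
         if H' is totally balanced then LIST(H')

call LIST(K(G))
```

**Proposition 3.7.** *For a strongly chordal graph $G$, Algorithm 1 lists every m-vine exactly once, with polynomial delay.*

**Proof.** In every call, $H$ is a totally balanced family of cliques containing $\mathcal K(G)$. By Proposition 3.6 some m-vine contains $H$. If the first test succeeds, then $H$ contains all nonempty descendants of the maximal cliques, so this m-vine is $H\cup\{\emptyset\}$.

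Otherwise, the recursive calls partition the m-vines containing $H$ according to the two children of $Y$. Each call enlarges $H$, so the depth is at most $n(n+1)/2$. Every call leads to an output, and the work within one call is polynomial. □

### 3.4. First forests and the lower bound

The count in part 1 below is the dual of the count of clique trees by Ho and Lee (1989) and Thomas and Green (2009). The extension of a forest to a vine is in the spirit of the tree sequences of Lehel (1985).

**Proof of Theorem 3.1.** The first assertion was proved in Section 3.3. Let $G$ be strongly chordal, and write $\mathcal L=\mathcal L(G)$.

*Part 1.* Call a spanning forest $T$ of $G$ **admissible** if every maximal clique induces a connected subgraph of $T$. The first forest of an m-vine is admissible. In particular, admissible forests exist.

Conversely, let $T$ be admissible. We claim that $\mathcal K(G)\cup E(T)$ is totally balanced. A special cycle would have to use an edge $uv$ of $T$. Each of its other members is connected in $T$ and does not contain both $u$ and $v$. Together they give a walk in $T$ from $u$ to $v$ that avoids the edge $uv$, which is impossible. By Proposition 3.6 some m-vine contains $E(T)$. Its first forest equals $T$, since $T$ already spans each component of $G$.

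It remains to count the admissible forests. Define the **closure** of an edge of $G$ as the smallest member of $\mathcal L$ containing it. An edge between two parts of $Y$ has closure $Y$.

Let $T$ be admissible. Every $Y\in\mathcal L$ is connected in $T$, being an intersection of subtrees. Each part of $Y$ is therefore connected by edges of $T$ whose closure is properly contained in $Y$. As $T$ is acyclic, its edges with closure $Y$ are exactly $d(Y)-1$ edges that link the parts of $Y$ into a tree. By the generalized Cayley formula (Moon, 1970), there are $f(Y)$ edge sets of this kind.

Now choose one such edge set for each $Y$, and let $T'$ be their union. The chosen sets can be recovered from $T'$ by taking closures. By induction on $|Y|$, every $Y\in\mathcal L$ is connected in $T'$. Thus $T'$ has the same components as an admissible forest, and the same number $\sum_Y(d(Y)-1)$ of edges. It is therefore a forest, and it is admissible. This proves part 1.

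*Part 2.* Let $w$ be the number of minimal members of $\mathcal L$. If $Y$ is minimal, then $d(Y)=|Y|$ and $f(Y)\ge2^{d(Y)-2}$. If $Y$ is not minimal, then some part has at least two elements, and $f(Y)\ge2^{d(Y)-1}$; for $d(Y)=1$ both sides equal 1. Since $\sum_Y(d(Y)-1)=n-1$, we get
$$F(G)\ge2^{\,n-1-w}.$$

We show that $w\le r-1$. For a vertex set $Y$ put $Y^*=\{K\in\mathcal K(G):Y\subseteq K\}$. The definition of a special cycle is symmetric in elements and sets. Hence the sets $\{v\}^*$ form a totally balanced family on $\mathcal K(G)$, and they lie in a regular vine on these $r$ points. Each $Y^*$, $Y\in\mathcal L$, is an intersection of such sets, and so is a node of this vine.

Every $Y\in\mathcal L$ is the intersection of the cliques in $Y^*$. The minimal members therefore give $w$ pairwise incomparable nodes. Since $G$ is 2-connected and $r\ge2$, every maximal clique properly contains a separator of size at least two. So no maximal clique is minimal in $\mathcal L$, and each of our $w$ nodes has size at least two.

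A regular vine on $r\ge1$ points has at most $r-1$ pairwise incomparable nodes of size at least two. This is clear for $r=1$. For $r\ge2$, an extreme element $a$ lies in at most one of them, and induction applies to the others in the subvine without $a$. Thus $w\le r-1$.

*Part 3.* If $\omega\le2$, then $G$ is a forest and has exactly one m-vine. Let $\omega\ge3$, and let $B$ be a maximal 2-connected subgraph containing a largest clique. A maximal clique of $G$ either lies in $B$ or meets it in at most one vertex. Hence $\mathcal L(B)$ consists of the members of $\mathcal L$ inside $B$, with the same factors $f(Y)$. This gives $N(G)\ge F(G)\ge F(B)$.

If $B$ is complete, then $F(B)=\omega^{\omega-2}$. This equals 3 for $\omega=3$ and is at least $2^{\omega-1}$ for $\omega\ge4$.

Otherwise, let $B$ have $n'$ vertices and $r'\ge2$ maximal cliques. Traverse a clique tree of $B$, starting from a largest clique. Each further clique brings a new vertex, so $n'\ge\omega+r'-1$. Part 2 now gives $F(B)\ge2^{\omega-1}$.

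It remains to show sharpness. A triangle has three vines. For $\omega\ge4$, take a clique $\{1,\dots,\omega\}$ and, for each $i<\omega$, a new vertex adjacent to $i$ and $i+1$ only. By Lemma 3.5, the vine on the large clique must have the path $1,2,\dots,\omega$ as its first tree. Its nodes are then intervals, and by Lemma 2.1 it is the D-vine consisting of all intervals. Each of the $\omega-1$ added triangles independently admits two vines. Hence $N(G)=2^{\omega-1}$, and in particular $G$ is strongly chordal. □

### 3.5. The product formula

**Lemma 3.8.** *Let $P\subseteq Y$ have sizes $1\le p\le a$. Every regular vine on $P$ is contained in exactly $h(a,p)$ regular vines on $Y$.*

**Proof.** We use induction on $d=a-p$. For $d=0$ the number is 1, and for $d=1$ it is $2^{p-1}$ by (1). Both values agree with $h$.

Let $d\ge2$. In any extension, $P$ lies in a child of $Y$. So one or two extreme elements lie outside $P$. By (1), a given element of $Y\setminus P$ is extreme in $2^{a-2}h(a-1,p)$ extensions.

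Two given elements $v,v'$ of $Y\setminus P$ are both extreme in $4^{a-3}h(a-2,p)$ extensions. Indeed, we choose the vine on $Y-v-v'$, extend it by $v$ and by $v'$ separately, and take the unique merger. By inclusion and exclusion, the number of extensions is
$$d\,2^{a-2}h(a-1,p)-\binom d2\,4^{a-3}h(a-2,p).$$
Since $h(a-1,p)=d\,2^{a-4}h(a-2,p)$, this equals
$$\big(2d-(d-1)\big)\,2^{a-3}h(a-1,p)=h(a,p).\qquad\square$$

**Proof of Theorem 3.2.** Separators with at most one element impose no condition in Lemma 3.5. Hence the m-vines correspond bijectively to the systems $(V_Y)_{Y\in\mathcal L(G)}$, where $V_Y$ is a regular vine on $Y$ and $V_X\subseteq V_Y$ for every cover $X$ of $Y$.

Choose these vines in order of increasing $|Y|$. If $Y$ has at most one cover, there are $h(|Y|,p(Y))$ choices by Lemma 3.8. Suppose that $Y$ has two covers $X,X'$ of size $|Y|-1$. Their intersection belongs to $\mathcal L(G)$ or has at most one element, so $V_X$ and $V_{X'}$ are compatible. By Lemma 3.4 there is exactly one choice. These numbers do not depend on the earlier choices, which proves the formula.

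For the last assertion, let $X$ be a cover of $Y$. Take maximal cliques $K_0\supseteq Y$ and $K_1\supseteq X$ with $Y\not\subseteq K_1$. On the path from $K_0$ to $K_1$ in the clique tree, let $K$ be the first clique that does not contain $Y$. Then $X\subseteq K$. The predecessor of $K$ contains $Y$ and has only one element outside $K$, so $|Y\cap K|=|Y|-1$. By maximality $X=Y\cap K$. Thus every cover of $Y$ has size $|Y|-1$. It is then a child of $Y$ in any m-vine for $G$, so there are at most two covers. □

## 4. Construction of hard instances

In Theorem 3.2 the number of choices at each step does not depend on the earlier choices. In general it does, through the chain counts in Lemma 3.4. We use this dependence to make most m-vines of a graph encode a maximum cut of another graph. The amplification of weights follows a standard method (Jerrum et al., 1986; Jerrum and Sinclair, 1993). The work lies in realizing suitable weights by vines.

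Let $\Gamma$ be a graph with vertices $1,\dots,m$ and $q\ge1$ edges. A map $\{1,\dots,m\}\to\{0,1\}$ **cuts** an edge if it takes different values at the two ends. Let $\kappa$ be the largest number of edges that can be cut, and let $\mu$ be the number of maps attaining it. Computing $\kappa$ is NP-hard (Garey et al., 1976). Counting maximum cuts, and hence computing $\mu$, is #P-hard (Jerrum and Sinclair, 1993).

The construction has two integer parameters $L,M\ge1$.

### 4.1. Prescribed nodes and split graphs

Let $H$ be a family of nonempty subsets of a set $\Omega$, and let $R(H)$ be the number of regular vines on $\Omega$ that contain $H$. Let $G_H$ be the split graph that consists of the clique $\Omega$ and, for each $X\in H\setminus\{\Omega\}$, a new vertex $v_X$ with neighborhood $X$.

The maximal cliques of $G_H$ are $\Omega$ and the sets $X+v_X$. The star centered at $\Omega$ is a clique tree. By Lemma 3.5 and (1), the possible vines on $\Omega$ are those containing $H$, and each of them lies in the same number of m-vines. More precisely,
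$$N(G_H)=R(H)\prod_{X\in H\setminus\{\Omega\}}2^{|X|-1}.\tag{2}$$
If $R(H)>0$, then $G_H$ is strongly chordal. We may therefore work with $R(H)$.

### 4.2. Vines that encode cuts

Take disjoint paths with vertex sets $B_1,\dots,B_m$, each of size $L+1$. Let $x_i^0$ and $x_i^1$ be the ends of the $i$th path. Take one more element $o$, and put
$$A_0=\{o\},\qquad A_i=A_{i-1}\cup B_i.$$
Let $H_0$ consist of the edges of the paths, the sets $B_j$, and the sets $A_i\cup B_j$ for $0\le i<j\le m$. The last group includes $A_1,\dots,A_m$. A **base** is a regular vine on $A_m$ that contains $H_0$.

The restriction of a base to $B_i$ has the given path as its first tree. It is therefore the D-vine $W_i$ of all subpaths. Given a full chain $\beta_i$ in each $W_i$, put
$$\gamma_j=\{\emptyset,A_0\}\cup\{A_{i-1}\cup D:1\le i\le j,\ D\in\beta_i\}.$$

**Lemma 4.1.** *The bases $V$ correspond bijectively to the $2^{mL}$ tuples $(\beta_1,\dots,\beta_m)$, through*
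$$V|A_j=V|A_{j-1}\ \cup\ W_j\ \cup\ \{C\cup D:C\in\gamma_{j-1},\ D\in\beta_j\}.\tag{3}$$

**Proof.** We use induction on $j$. The vine $V|A_j$ is a merger $U(\alpha,\beta_j)$ of $V|A_{j-1}$ and $W_j$. By Lemma 3.4, it contains all sets $A_i\cup B_j$ with $i<j$ exactly when $\alpha$ passes through $A_0,\dots,A_{j-1}$. For $1\le i<j$, the nodes between $A_{i-1}$ and $A_i$ are the sets $A_{i-1}\cup D$, $D\in\beta_i$. So the condition says that $\alpha=\gamma_{j-1}$, and it leaves $\beta_j$ free. □

For $v\in B_i$, let $\delta(v)$ be the number of elements that enter the chain $\beta_i$ after $v$. The last element to enter is an end of the path. Thus one of $\delta(x_i^0)$ and $\delta(x_i^1)$ is zero, and the other lies between 1 and $L$.

The **side** of $i$ is the $e\in\{0,1\}$ with $\delta(x_i^e)>0$. In this way every base defines a cut of $\Gamma$. Either side $e$ can be obtained with $\delta(x_i^e)=L$, by running through the path from $x_i^e$.

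### 4.3. Weights on the edges

For each edge $ij$ of $\Gamma$ with $i<j$, and each $e\in\{0,1\}$, we form the **test**
$$(X,x,y)=(A_i\cup B_j,\ x_i^e,\ x_j^e).$$
There are $2q$ tests.

**Definition 4.1** *(Fork).* A fork for the test $(X,x,y)$ in a base $V$ consists of a saturated chain $\sigma$ from $\{x\}$ to $X$, a member $Y\in\sigma$ that contains $y$, and a saturated chain from $\{y\}$ to $Y$. Its **length** is $s=|X\setminus Y|$.

**Lemma 4.2.** *In any base, a test has at most $4^{|A_m|}$ forks. Their greatest length is $\delta(x)+\delta(y)$, and exactly $\binom{\delta(x)+\delta(y)}{\delta(x)}$ forks have this length.*

**Proof.** There are at most $2^{|X|}$ chains $\sigma$. For each of them, the remaining data can be chosen in at most $\sum_{Y\in\sigma}2^{|Y|-1}<2^{|X|}$ ways.

By (3), the nodes inside $X$ that contain both $x$ and $y$ are the sets
$$A_{i-1}\cup C\cup D,\qquad x\in C\in\beta_i,\quad y\in D\in\beta_j.$$
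Under inclusion they form a product of two chains, with $\delta(x)+1$ and $\delta(y)+1$ members. The smallest of these nodes, $Y_0$, satisfies $|X\setminus Y_0|=\delta(x)+\delta(y)$, and $c_V(Y_0,X)$ is the stated binomial coefficient.

No child of $Y_0$ contains both $x$ and $y$, so these are the extreme elements of $V|Y_0$. By Lemma 2.2, $c_V(\{x\},Y_0)=c_V(\{y\},Y_0)=1$. □

We now enlarge the ground set $A_m$ one element at a time. A **prefix** is $A_m$ together with an initial segment of the new elements. We put every prefix into $H$. By (1), a regular vine containing $H_0$ and all prefixes is the same as a base together with a successive choice of a chain for each new element.

To **demand** a set $C$ of earlier elements for a new element $v$ means to put $C+v$ into $H$. This set is a node exactly when the chain of $v$ passes through $C$.

We treat the tests one after another. For the test $(X,x,y)$ with $X=A_i\cup B_j$, we add new elements
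$$u,\quad w_1,\dots,w_L,\quad z_1,\dots,z_M$$
in this order. Put $Z=X\cup\{u,w_1,\dots,w_L\}$. The demands are listed in Table 1.

**Table 1.** The demands for one test.

| New element | Demanded sets |
|---|---|
| $u$ | $\{x\}$; $A_k\cup B_j$ for $i\le k<j$; $A_k$ for $j\le k\le m$; all prefixes before $u$ |
| $w_1$ | $\{y\}$; $X+u$ |
| $w_k$, $k\ge2$ | $\{w_{k-1}\}$ |
| $z_1$ | $\{u\}$; $Z$ |
| $z_k$, $k\ge2$ | $\{u\}$; $Z$; $Z+z_{k-1}$ |

Let $\Omega$ be the final ground set. The family $H$ consists of $H_0$, the prefixes, and the sets that come from the demands.

**Lemma 4.3.** *Fix a base $V$ and the chains of all elements added for earlier tests. The number of ways to choose the chains for the test $(X,x,y)$, subject to the demands, is*
$$\sum\binom{s+L}{L}^{M},$$
*where the sum runs over the forks for this test in $V$, and $s$ is the length of the fork.*

**Proof.** Adding an element creates no new node on the earlier elements. We follow the rows of Table 1.

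*Step 1: the element $u$.* By Lemma 3.4, the nodes of $V$ between $B_j$ and $A_j$ form a chain. So do the nodes between $A_{k-1}$ and $A_k$. Consecutive prefixes differ by one element. The demands therefore leave exactly one choice for the chain of $u$ above $X$. Its remaining part is $\emptyset$ followed by an arbitrary saturated chain $\sigma$ from $\{x\}$ to $X$ in $V$.

*Step 2: the element $w_1$.* At this point $u$ is extreme, so the chain of $w_1$ has exactly one possible continuation above $X+u$. Follow the chain downwards from $X+u$. It must reach $\{y\}$, so at some step it passes from a set $Y+u$ to $Y$, with $y\in Y$. By (1), we have $Y\in\sigma$, and the sets met before this step are the $C+u$ with $C\in\sigma$ and $C\supseteq Y$. From $Y$ down to $\{y\}$, any saturated chain of $V$ may be used. Hence the choices in Steps 1 and 2 correspond bijectively to the forks.

*Step 3: the elements $w_2,\dots,w_L$.* When $w_k$ is added, $w_{k-1}$ is extreme. There is exactly one full chain through $\{w_{k-1}\}$, namely $\emptyset$ together with all nodes containing $w_{k-1}$. By induction on $k$, the nodes between $\{u\}$ and $Z$ are therefore the following:

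- the set $\{u\}$ and the sets $C+u$ with $C\in\sigma$;
- the sets $C\cup\{u,w_1,\dots,w_k\}$ with $C\in\sigma$, $C\supseteq Y$ and $1\le k\le L$.

The only one of these nodes with $|Y|+1$ elements is $Y+u$, and the smaller ones form a chain. The nodes between $Y+u$ and $Z$ form a product of two chains, with $s+1$ and $L+1$ members. So there are $\binom{s+L}{L}$ saturated chains from $\{u\}$ to $Z$.

*Step 4: the elements $z_1,\dots,z_M$.* The chain of $z_1$ has exactly one continuation above $Z$, because $Z$ contains the extreme element $w_L$. For $k\ge2$, the set $Z+z_{k-1}$ is a node that contains the extreme element $z_{k-1}$. So the chain of $z_k$ also has exactly one permitted continuation above $Z$. Below $Z$, each $z_k$ independently takes any of the $\binom{s+L}{L}$ chains counted in Step 3. □

A **configuration** is a base together with one fork for each test. Its **value** is the product of the numbers $\binom{s+L}{L}$ over its $2q$ forks. Lemma 4.3 gives
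$$R(H)=\sum_{\text{configurations}}(\text{value})^M.\tag{4}$$
The terms with a given base count the vines that extend that base. Since $|A_m|\le3mL$, the number of configurations is at most
$$2^{mL}\,4^{2q|A_m|}\le\Lambda:=2^{13qmL}.$$

Put
$$p_1=\binom{2L}{L}^2,\qquad p_0=\binom{3L}{L},\qquad\theta_k=p_1^{\,k}\,p_0^{\,q-k}.$$
Then
$$\frac{\theta_{k+1}}{\theta_k}=\frac{p_1}{p_0}=\prod_{l=1}^{L}\Big(1+\frac{L^2}{l(2L+l)}\Big)\ge\Big(\frac43\Big)^{L}.\tag{5}$$

**Lemma 4.4.** *A configuration whose base cuts $k$ edges has value at most $\theta_k$. Moreover,*
$$\theta_\kappa^{\,M}\le R(H)\le\Lambda\,\theta_\kappa^{\,M}.\tag{6}$$

**Proof.** We apply Lemma 4.2 to the two tests of an edge $ij$. If $i$ and $j$ have different sides, then $\delta(x)+\delta(y)\le L$ in both tests, and the edge contributes at most $p_1$. If they have the same side, then this sum is at most $2L$ in one test and is zero in the other, and the edge contributes at most $p_0$.

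For any given cut, all these bounds are attained together by taking every nonzero $\delta(x_i^e)$ equal to $L$ and every fork of greatest length. By (5) the greatest value is $\theta_\kappa$, and (6) follows from (4). □

### 4.4. Proof of Theorem 3.3

By (6) and (2), $G_H$ is a strongly chordal split graph. It can be built in time polynomial in $m$, $q$, $L$ and $M$. The ratio $N(G_H)/R(H)$ is a known power of two.

*Part 1.* An m-vine has $O(n^2)$ nodes, and the conditions of Lemma 3.5 can be checked in polynomial time. So the problem belongs to #P.

For hardness, take $L=1$ and $M=3(13qm+2)$. Then $p_1=4$, $p_0=3$ and $(4/3)^M>4\Lambda$. By (6),
$$\theta_\kappa^{\,M}\le R(H)<\theta_{\kappa+1}^{\,M},$$
so $R(H)$ determines $\kappa$.

For $L=1$ the bases correspond bijectively to the maps $\{1,\dots,m\}\to\{0,1\}$. A fork of length $s\le2$ contributes the factor $s+1$. A configuration therefore has value $\theta_\kappa$ exactly when its cut is maximum and all its forks have greatest length. Every other configuration has value at most $\frac34\theta_\kappa$: a smaller cut loses a factor of at least $4/3$, and a shorter fork loses a factor of at least $3/2$.

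By Lemma 4.2, the longest forks for the two tests of an edge can be chosen in one way if the edge is cut, and in two ways otherwise. Hence (4) becomes
$$R(H)=\big(\mu\,2^{q-\kappa}+\eta\big)\,\theta_\kappa^{\,M},\qquad0\le\eta<\tfrac14.\tag{7}$$
Thus $\mu$ can be computed in polynomial time from $N(G_H)$.

*Part 2.* We may assume that $\varepsilon\le1$. Put $t=m+q$ and
$$L=M=t^{\lceil5/\varepsilon\rceil}.$$
Then $|\Omega|\le6tL$. The family $H_0$ has $O(mL+m^2)$ members, and there are at most $|\Omega|$ prefixes. Each of the $2q$ elements $u$ has $O(|\Omega|)$ demands, and every other new element has at most three. So $G_H$ has $n=O(t^2L)$ vertices, which is polynomial in $t$.

Suppose that we are given $N(G_H)$ within a factor $2^{n^{2-\varepsilon}}$. By (2) and (6), we then know $M\log_2\theta_\kappa$ with additive error at most
$$n^{2-\varepsilon}+13qmL=O\big(t^4L^{2-\varepsilon}+t^2L\big)=O(L^2/t).$$
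Here we used $L^\varepsilon\ge t^5$. By (5), consecutive numbers $M\log_2\theta_k$ differ by at least $L^2\log_2(4/3)$. Once $t$ exceeds a constant, the approximation therefore determines $\kappa$ in polynomial time. Smaller instances are solved directly.

*Part 3.* Use the parameters of part 1. By Section 4.1, a uniform m-vine for $G_H$ restricts to a uniform regular vine containing $H$. By (7), its base defines a maximum cut with probability at least $4/5$. A sampler within total variation distance $1/2$ therefore yields a maximum cut with probability at least $3/10$. The cut can be read from the vine, and its size can be checked, in polynomial time. This puts the NP-complete maximum cut problem in RP. □

The proof shows that all three statements also hold for the regular vines on $n$ elements that contain a prescribed family of nodes.

Part 2 also holds when m-vines are counted up to isomorphism, as in the question of Tran et al. (2024). Indeed, the number of isomorphism classes lies between $N(G)/n!$ and $N(G)$. For $\varepsilon\le1$ and large $n$, the factor $n!$ is absorbed on replacing $\varepsilon$ by $\varepsilon/2$.

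## 5. Applications

**An estimated graph.** The clique tree estimated in Section 4.1.1 of Zhu and Kurowicka (2022) has two isolated vertices and the maximal cliques
$$\{1,4,5,9,10\},\quad\{1,4,5,8\},\quad\{1,3,5,8\},\quad\{1,3,7,8\}.$$
The other members of $\mathcal L(G)$ are $\{1,4,5\}$, $\{1,5,8\}$, $\{1,3,8\}$, $\{1,5\}$ and $\{1,8\}$. Theorem 3.2 applies and gives
$$N(G)=h(5,3)\,h(4,3)\,h(3,2)^2\,h(2,1)^2=48\cdot4\cdot2^2=768.$$
The factors agree with the numbers of candidate subvines reported there.

**Truncated D-vines.** Let $G$ be the graph of a $k$-truncated D-vine, with $k\ge3$ and $n\ge2k-2$. Its maximal cliques are the intervals of size $k$ in $\{1,\dots,n\}$. For $3\le j\le k$, the two outermost members of $\mathcal L(G)$ of size $j$ have one cover, and the others have two. Since $h(j,j-1)=2^{j-2}$, we obtain $N(G)=2^{(k-1)(k-2)}$, whatever the value of $n$.

**Small cliques.** By Lemma 3.5, $N(G)$ counts the assignments of vines to the nodes of a clique tree that satisfy a condition on each edge. Each node has at most $2^{\omega^2}$ possible vines. Summing from the leaves to the root computes $N(G)$ in time $2^{O(\omega^2)}n^{O(1)}$. The counting problem is therefore polynomial for bounded clique number.

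## 6. Conclusion

We have given a quantitative form of the equivalence between m-vines and strongly chordal graphs. For clique number $\omega\ge4$, a graph has either no m-vine or at least $2^{\omega-1}$ of them, and this bound is sharp. The m-vines can always be listed with polynomial delay, and for the graphs of truncated vines they can be counted in closed form. For general strongly chordal graphs their number is NP-hard to approximate within $2^{n^{2-\varepsilon}}$.

The results leave the following questions open.

- The hard instances are split graphs. We do not know the complexity of computing $N(G)$ for interval graphs.
- Theorem 3.3 determines the exponent 2. It does not decide whether a factor $2^{cn^2}$ can be achieved in polynomial time for every fixed $c>0$.

## Appendix A. Proof of Lemma 2.2

We use induction on the size of the ground set $A$. The case $|A|\le1$ is trivial. Otherwise, let $a$ and $b$ be the extreme elements.

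1. Every node other than $A$ lies in $A-a$ or in $A-b$. The claims on restrictions and on extending chains follow by induction. A full chain passes through exactly one of these two sets, so $c_V(\emptyset,A)=2\cdot2^{|A|-2}$.

2. A node other than $A$ that contains $a$ lies in $A-b$. The element $a$ is extreme in $V|(A-b)$, because $A-a-b$ is a node. Both claims follow by induction.

3. Let $X,Y$ be nodes other than $A$, and assume by symmetry that $a\notin X$. Then $X\cap Y=X\cap(Y-a)$ is an intersection of two nodes of $V|(A-a)$, and so is a node by induction. By part 2, $a$ is a nest point, so it is not one of the elements $v_i$ of a special cycle. Deleting $a$ from the members of a special cycle of $V$ would thus give a special cycle of $V|(A-a)$, and there is none. □
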